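# The rate of convergence of the exact subgraph hierarchy for Paley graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact subgraph hierarchy (ESH) gives upper bounds $z_1(G)\ge z_2(G)\ge\cdots$ on the stability number of a graph $G$, beginning with the Lovász theta function. Gaar and Pucher proved that for the Paley graph $P_q$ these bounds equal $\sqrt q$ up to level about $\sqrt q/2$. We ask when they begin to fall, and how fast.

For every large non-square $q$, we show that the bound has dropped by a constant factor by level $O(\sqrt q\log^2q)$. For primes $p$ we determine the subsequent decay: up to logarithmic factors, $z_k(P_p)$ equals $p/k$ for all $\sqrt p\le k\le p^{2/3}$. The same holds for the vertex-transitive ESH. The upper bound rests on an error-tolerant version of Stepanov's method in a growing number of variables. As a by-product, the stability number of $P_p$ is $O(p^{1/3}\log^3p)$.

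## 1 Introduction

A set of vertices of a graph $G$ is stable if it spans no edge, and the stability number $\alpha(G)$ is the largest size of such a set. Since $\alpha(G)$ is NP-hard to compute, one is interested in relaxations. The best known is the Lovász theta function $\vartheta(G)$ [11], the value of a semidefinite program (SDP).

Adams, Anjos, Rendl and Wiegele [1] strengthened this SDP by requiring its solution to be exact on every subgraph of order $k$. The resulting values $z_k(G)$ form the exact subgraph hierarchy (ESH), which was studied further by Gaar and Rendl [6] and by Gaar [4].

Gaar and Pucher [5] showed that the ESH stagnates on Paley graphs: $z_k(P_q)=\sqrt q$ for all $k\le\ell(q)=\lfloor(\sqrt q+3)/2\rfloor$. They examined the next few levels, and they introduced the vertex-transitive ESH (VTESH), whose values satisfy $z'_k\le z_k$. The behavior of either hierarchy well beyond level $\ell(q)$ does not seem to have been considered.

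This behavior depends on arithmetic. If $q$ is a square, then $\alpha(P_q)=\sqrt q$ [2], and no level improves the bound. For primes, Hanson and Petridis [8] proved $\alpha(P_p)\le\sqrt{p/2}+1$, and Yip [15] extended their method to non-square prime powers. Recently, Cochrane [3] proved $\alpha(P_p)=O(p^{2/5})$. These results say little about the ESH. For instance, Cochrane's bound and the inequality $z_k(P_p)\le\lceil p/k\rceil\alpha(P_p)$ improve on $\sqrt p$ only when $k$ has order at least $p^{9/10}$.

**Contribution and outline.** First, we prove for all Paley graphs and all $\sqrt q\le k\le q$ that
$$z_k(P_q)\ge c\,\frac qk\log\frac{2k}{\sqrt q}$$
(Theorem 6). Second, we show that for non-square $q$ the stagnation ends by level $O(\sqrt q\log^2q)$ (Theorem 9). Thus the level $\ell(q)$ of [5] is optimal up to a factor $O(\log^2 q)$. Third, our main result is that for primes $p$ and all $k\ge1$,
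$$z_k(P_p)\le C\Big(\frac pk\log^6p+p^{1/3}\log^3p\Big)$$
(Theorem 17). This determines every level $k\le p^{2/3}$ of both hierarchies up to logarithmic factors. The upper bounds need only $\lceil q/k\rceil$ exact subgraph constraints, taken from a random partition of the vertices.

The main result builds on Cochrane's argument [3], which uses two auxiliary variables and applies to sets without any edges. We need to treat sets with few edges. This requires logarithmically many variables, and our main technical step is a rank estimate that can be proved by induction on their number (Proposition 14).

Section 2 collects the background, and Section 3 contains the lower bounds. Section 4 locates the end of the stagnation, and Section 5 proves the main result. Section 6 lists open questions.

**Notation and terminology.** We write $G_I$ for the subgraph and $X_I$ for the principal submatrix induced by a vertex set $I$. A non-edge is a pair of distinct non-adjacent vertices, and its two ends are non-neighbors of each other. Logarithms are natural unless a base is given. Constants are absolute unless stated otherwise.

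## 2 Theoretical background

### 2.1 Paley graphs

Let $q\equiv1\pmod4$ be a prime power and let $\chi$ be the quadratic character of $\mathbb F_q$, with $\chi(0)=0$. The graph $P_q$ has vertex set $\mathbb F_q$, and $a,b$ are adjacent if $\chi(a-b)=1$, that is, if $(a-b)^{(q-1)/2}=1$. Multiplication by a non-square exchanges edges and non-edges.

The adjacency matrix $\overline A$ of the complement has eigenvalue $(q-1)/2$ on the all-ones vector, and its other eigenvalues are $(-1\pm\sqrt q)/2$. For every $W\subseteq\mathbb F_q$ we have the standard estimate
$$\sum_{v\in\mathbb F_q}\Big(\sum_{w\in W}\chi(v-w)\Big)^2\le q|W|.\tag{1}$$

### 2.2 Exact subgraph hierarchies

Let $\mathrm{STAB}^2(G)$ be the convex hull of the matrices $ss^T$, where $s$ is the incidence vector of a stable set of $G$. The value $\vartheta(G)$ is the maximum of $\sum_ix_i$ subject to
$$X-xx^T\succeq0,\qquad \operatorname{diag}(X)=x,\qquad X_{ij}=0\text{ for all edges }\{i,j\}.$$
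The exact subgraph constraint (ESC) for $I$ is $X_I\in\mathrm{STAB}^2(G_I)$. It implies the ESC for every subset of $I$, and it implies $\sum_{i\in I}x_i\le\alpha(G_I)$.

Adding the ESCs for a family $J$ of sets gives the value $z_J(G)$. Adding them for all sets of size at most $k$ gives $z_k(G)$. The VTESH is defined by $z'_k(P_q)=1+z_k(P_q^L)$, where $P_q^L$ is induced by the non-neighbors of $0$.

**Observation 1.** *For all $k$ we have $\frac12z_k(P_q)\le z'_k(P_q)\le z_k(P_q)$.*

*Proof.* The second inequality is proved in [5]. For the first, average an optimal solution for $z_k(P_q)$ over all translations and restrict it to $P_q^L$. This gives $z'_k\ge1+\frac{q-1}{2q}z_k\ge\frac12z_k$. ∎

A *weighting* of $I$ assigns non-negative weights to the stable subsets of $I$. The *load* of a vertex or a non-edge is the total weight of the sets containing it.

**Observation 2.** *Let $k\le q$, and let $\xi,\zeta\ge0$ satisfy*
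$$\zeta(\sqrt q+1)\le2\xi\qquad\text{and}\qquad\xi+\zeta(q-1)/2\ge q\xi^2.\tag{2}$$
*Suppose that every $k$-subset of $\mathbb F_q$ has a weighting of total weight at most $1$ in which all vertices have load $\xi$ and all non-edges have load $\zeta$. Then $z_k(P_q)\ge q\xi$.*

*Proof.* Let $X=\xi\,\mathrm{Id}+\zeta\overline A$ and $x=\operatorname{diag}(X)$. By (2), all eigenvalues of $X-xx^T$ are non-negative. The ESCs follow by giving the remaining weight to the empty set. ∎

## 3 Lower bounds on the levels of the hierarchy

We begin by rescaling the construction of [5], which uses stable sets of size at most two.

**Lemma 3.** *For all $k\ge1$ we have $z_k(P_q)\ge\min\{\sqrt q,\ q/(2k)\}$.*

*Proof.* For $k\le2$ this is contained in [5], and for $k>q/4$ it follows from $\alpha(P_q)\ge2$. Otherwise, set
$$\rho=\min\Big\{\frac2{\sqrt q+1},\frac1{k-1}\Big\},\qquad q\xi=1+\rho\,\frac{q-1}2,\qquad\zeta=\rho\xi.$$
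Then (2) holds. In a $k$-set, give each non-edge weight $\zeta$. The vertex loads are at most $\xi$, and we raise them to $\xi$ with singletons. The total weight is at most $k\xi\le\frac kq+\frac k{2(k-1)}\le1$, so Observation 2 applies. ∎

To gain a logarithmic factor we use larger stable sets. We first construct a weighting whose loads are almost uniform.

**Lemma 4.** *Let $h$ be a sufficiently large integer, and let $U\subseteq\mathbb F_q$ have size $n\ge4^h\sqrt q$. There is a weighting of $U$, supported on $h$-sets, such that*

(a) *vertices have load at most $1$ and non-edges have load at most $2(h-1)/n$;*

(b) *the total weight is at least $(1-h^{-20})n/h$;*

(c) *vertices of positive load have at most $(1+h^{-20})n/2$ non-neighbors in $U$.*

*Proof.* Let $\delta=h^{-30}$, and let $U(S)$ be the set of common non-neighbors of $S$ in $U$. Call a stable set $S\subseteq U$ *regular* if
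$$\Big(\frac{1-\delta}2\Big)^{|S'|}n\le|U(S')|\le\Big(\frac{1+\delta}2\Big)^{|S'|}n\qquad\text{for all }S'\subseteq S.$$

Let $S$ be regular of size $j<h$. Each set $W=U(S')$ with $S'\subseteq S$ has at least $2^{-h}n$ elements. By (1), all but $4q/(\delta^2|W|)$ vertices have between $(1-\delta)|W|/2$ and $(1+\delta)|W|/2$ non-neighbors in $W$. Hence the proportion of $v\in U(S)$ for which $S\cup\{v\}$ is not regular is at most $4\cdot8^hq/(\delta n)^2\le\delta$.

So $S$ has $(1+O(h\delta))2^{-j}n$ regular extensions by one vertex. By iteration, it lies in $(1+O(h^2\delta))N_j$ regular $h$-sets, where
$$N_j=\frac1{(h-j)!}\prod_{i=j}^{h-1}2^{-i}n.$$
A set that is not regular lies in none. Since $N_0/N_1=n/h$ and $N_2/N_1=2(h-1)/n$, it suffices to give every regular $h$-set the weight $(1-h^{-25})/N_1$. ∎

Next, we correct the loads so that they are exactly uniform.

**Lemma 5.** *Let $h$ be a sufficiently large integer and let $300^h\sqrt q\le k\le q$. Then $z_k(P_q)\ge qh/(2k)$.*

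*Proof.* Set
$$\xi_0=\frac h{2k},\qquad\zeta_0=\frac{2(h-1)}k\,\xi_0,\qquad\xi=(1+h^{-2})\xi_0,\qquad\zeta=(1+8h^{-4})\zeta_0.$$
Then $3\xi^2\le\zeta\le3h\xi/k$, so (2) holds. Fix a $k$-set $I$. We build the weighting required in Observation 2 in three steps. The *deficit* of a vertex is the sum of $\max\{0,\zeta_0-\text{load}\}$ over the non-edges in $I$ that contain it.

Step 1: Apply Lemma 4 to $I$. Call a vertex *good* if its load is at least $1-h^{-10}$, and *bad* otherwise. By (a) and (b), at most $h^{-10}k$ vertices are bad. Multiply all weights by $\xi_0$. The total weight is now at most $1/2$, and non-edges have load at most $\zeta_0$. By (c), a good vertex has deficit at most
$$(1+h^{-20})\frac k2\zeta_0-(h-1)(1-h^{-10})\xi_0\le h^{-10}k\zeta_0.$$
Delete the bad vertices from all weighted sets. Good vertices then have deficit at most $2h^{-10}k\zeta_0$.

Step 2: For each bad vertex $v$, let $U_v$ be the set of its good non-neighbors. If $|U_v|\ge h^{-5}k$, apply Lemma 4 to $U_v$ with $4h$ in place of $h$. Insert $v$ into each of the resulting sets, multiply their weights by $\zeta_0$, and add them to the weighting.

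Whether or not $U_v$ was large, $v$ now has load at most $k\zeta_0/(4h)\le\xi_0/2$ and deficit at most $2h^{-5}k\zeta_0$. Non-edges containing $v$ have load at most $\zeta_0$. Over all bad vertices, a good vertex gains load at most $h^{-10}k\zeta_0$, and a non-edge with two good ends gains at most
$$h^{-10}k\,\zeta_0\cdot\frac{8h}{h^{-5}k}=8h^{-4}\zeta_0.$$
The total weight grows by $O(h^{-9})$.

Step 3: Raise the load of every non-edge to $\zeta$ with sets of size two. Each vertex gains $O(h^{-4}k\zeta_0)=O(h^{-3}\xi_0)$, so all vertex loads remain at most $\xi$. The total weight grows by $O(h^{-2})$. Finally, raise all vertex loads to $\xi$ with singletons. This costs at most $2h^{-2}k\xi_0+h^{-10}k\xi=O(1/h)$.

The total weight is at most $1/2+O(1/h)\le1$. ∎

The next theorem follows from Lemma 5 with $h=\lfloor\log_{300}(k/\sqrt q)\rfloor$ if this $h$ is large, and from Lemma 3 otherwise.

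**Theorem 6.** *There is $c>0$ such that for every Paley graph $P_q$ and all $\sqrt q\le k\le q$,*
$$z_k(P_q)\ge c\,\frac qk\log\frac{2k}{\sqrt q}.$$

## 4 The end of the stagnation

### 4.1 Constraints from a random partition

We derive upper bounds on $z_k$ from the absence of large sparse subgraphs, using the container algorithm of Kleitman and Winston [9]. Stable sets in random induced subgraphs of Paley graphs were bounded in a related way, from eigenvalues, by Mubayi and Verstraete [13]. Eigenvalues cannot suffice here, since they do not separate square from non-square orders.

**Lemma 7.** *Let $G$ have $n$ vertices, let $2\le n_0\le n$ and $0<\eta\le1$, and suppose that every $n_0$-set spans at least $\eta\binom{n_0}2$ edges. Put $s=\lceil\eta^{-1}\log n\rceil$ and let $\gamma>0$. Let $J$ be obtained by cutting a random ordering of the vertices into $\lceil n/k\rceil$ blocks of size at most $k$. With probability at least $1-1/n$,*
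$$z_k(G)\le z_J(G)\le\frac{\gamma(n_0+s)+\lceil n/k\rceil(s+2)\log(n+1)}{\log(1+\gamma)}.$$

*Proof.* By averaging, every set $U$ with $|U|\ge n_0$ spans at least $\eta\binom{|U|}2$ edges. Given a stable set $S$, start with $U=V(G)$ and $F=\emptyset$. While $|U|\ge n_0$, let $v$ be the first vertex of maximum degree in $G_U$, in some fixed order. If $v\notin S$, delete $v$ from $U$. If $v\in S$, add $v$ to $F$ and delete $v$ and its neighbors from $U$.

Each step of the second kind deletes at least $\eta|U|$ vertices, so $|F|\le s$ at the end. The final set $F$ determines the whole run, and $S\subseteq F\cup U$. Hence there are at most $(n+1)^s$ sets $H$, each of size at most $n_0+s$, such that every stable set lies in one of them.

For such a set $H$ and a block $I$, let $Y=|I\cap H|$ and $\mu_I=|I|(n_0+s)/n$. Then $\mathbb E\binom Yj\le\mu_I^j/j!$ for all $j$, so $\mathbb E(1+\gamma)^Y\le\exp(\gamma\mu_I)$. By Markov's inequality and a union bound, with probability at least $1-1/n$ all blocks satisfy
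$$\alpha(G_I)\log(1+\gamma)\le\gamma\mu_I+(s+2)\log(n+1).$$
The claim follows from $z_J(G)\le\sum_{I\in J}\alpha(G_I)$. ∎

### 4.2 Paley graphs of non-square order

We verify the hypothesis of Lemma 7 with a determinant version of the polynomial of Hanson and Petridis [8]. As in Yip's work [15], the parameters must be chosen so that the leading coefficient survives in characteristic $p$.

**Lemma 8.** *Let $q$ be a sufficiently large non-square and let $n=\lceil0.95\sqrt q\rceil$. Every $n$-set of vertices of $P_q$ spans at least $\frac1{300}\binom n2$ edges.*

*Proof.* It suffices to prove the bound for non-edges. Write $q=p^{2g+1}$ and $t=(q-1)/2$. As $p=5$ or $p\ge13$, the interval $[0.6\sqrt p,0.9\sqrt p]$ contains an integer. So there is a multiple $f$ of $p^g$ with $0.6\sqrt q\le f\le0.9\sqrt q$. Let $e=n-f$.

For an $n$-set $B$, let $\Delta(T)$ be the determinant whose row indexed by $b\in B$ has the entries
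$$(T-b)^j\quad(0\le j<f),\qquad(T-b)^{t+j}\quad(f-e\le j<f).$$
In both cases we call $j$ the *index* of the column.

We first show that $\Delta\ne0$. Up to a nonzero Vandermonde constant, $\Delta$ is a Schur polynomial of degree $e(t-e)$ evaluated at $(T-b)_{b\in B}$. Its coefficient of $T^{e(t-e)}$ is the value of this Schur polynomial at $(1,\dots,1)$. By the dimension formula [12, Section I.3], this value is the integer
$$\prod_{i=1}^e\prod_{j=0}^{f-1}\frac{t-e+i+j}{i+j}.$$
Since $p^g\mid f$, each of $p,\dots,p^g$ divides equally many numerators and denominators. Each numerator has the form $t+\nu$ with $|\nu|<n$. Moreover, $2(t+\nu)\equiv2\nu-1\pmod{p^{g+1}}$ and $0<|2\nu-1|<2\sqrt q<p^{g+1}$. So no numerator is divisible by $p^{g+1}$, and the product is prime to $p$.

For $a\in B$, let $\epsilon_a$ be the number of $b\in B$ with $\chi(a-b)\ne1$. We claim that $\Delta$ vanishes at $a$ to order at least $ef-n\epsilon_a$. We may assume that $\epsilon=\epsilon_a\le e$. Put $Z=T-a$ and $v_b=a-b$. On the $n-\epsilon$ rows with $v_b^t=1$, a column of index $j$ has the form
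$$\sum_{\nu\le j}c_\nu Z^{j-\nu}(v_b^\nu)_b,$$
where the $c_\nu$ are constants and $\nu$ may be negative.

Expand a maximal minor on these rows multilinearly. The indices of its columns sum to at least $\binom f2+ef-\binom{e+1}2-\epsilon f$. A nonzero term uses $n-\epsilon$ distinct exponents $\nu<f$, whose sum is at most $\binom f2-\binom{e-\epsilon+1}2$. So the minor vanishes to order at least $ef-\epsilon f-\epsilon e$, and Laplace expansion gives the claim.

Counting zeros yields $\sum_{a\in B}(ef-n\epsilon_a)\le et$. Therefore
$$\sum_{a\in B}\epsilon_a\ge e\Big(f-\frac tn\Big)\ge0.05\Big(0.6-\frac1{1.9}\Big)q>0.0036\,q.$$
The left side is $n$ plus twice the number of non-edges in $B$, which proves the lemma. ∎

We now apply Lemma 7 with $n_0=\lceil0.95\sqrt q\rceil$, $\eta=1/300$ and $\gamma=1/100$. Since $\gamma/\log(1+\gamma)<1.005$, we obtain the following.

**Theorem 9.** *There is $C$ such that for every sufficiently large non-square $q$,*
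$$z_k(P_q)\le0.96\sqrt q\qquad\text{for all }k\ge C\sqrt q\log^2q.$$
*In particular, the last level at which $z_k(P_q)=\vartheta(P_q)$ lies between $\ell(q)$ and $C\sqrt q\log^2q$.*

## 5 The rate of convergence for prime order

To follow the hierarchy further, we must find many edges in sets much smaller than $\sqrt p$. For two variables, the spaces below, the dimension bound of Lemma 10 and the amplification in Lemma 15 are due to Cochrane [3]. So is the plan of combining an expansion at the poles with a Wronskian.

### 5.1 Spaces of derivatives

Let $p\equiv1\pmod4$ be prime, and let $t=(p-1)/2$, $K=\mathbb F_p(T)$ and $\partial=d/dT$. Fix integers $e\ge1$ and $m\ge0$ and a multiple $L$ of $100$. We set
$$f=Le,\qquad\beta=L^2f,\qquad R=2^m\beta,$$
and we assume that
$$100(m+1)\le L\qquad\text{and}\qquad L^2R\le p.\tag{3}$$

Let $B_0,\dots,B_m\subseteq\mathbb F_p$ be pairwise disjoint sets of size $\beta$. For indeterminates $u_0,\dots,u_m$ and $0\le i\le m$, put
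$$\Gamma_i=B_0\times\dots\times B_i,\qquad\Pi_i=\prod_{j=0}^i(T-u_j),\qquad w_i=\Pi_i^{-t}.$$
Note that
$$\Pi_i^{t+r}\,\partial^jw_i\text{ is a polynomial of degree at most }(i+1)r\text{ in }T\text{ for }j\le r.\tag{4}$$

The *box* with sides $e_0,\dots,e_i$ is the space $\mathcal Q$ of polynomials in $\mathbb F_p[u_0,\dots,u_i]$ of degree less than $e_j$ in each $u_j$. Let $\mathcal Q^-$ be the box with sides $e_j-1$. Let $\mathcal Q^\circ$ be spanned by the monomials of $\mathcal Q$ that are not divisible by $u_0\cdots u_i$, so that
$$\dim\mathcal Q^\circ\le\dim\mathcal Q\cdot\sum_j1/e_j.$$
We write $\mathcal Q[T]$ for the polynomials in $T$ with coefficients in $\mathcal Q$, and
$$W(\mathcal Q,r)=\operatorname{span}_K\{Q\,\partial^jw_i: Q\in\mathcal Q,\ 0\le j<r\}.$$

**Lemma 10.** *Every box $\mathcal Q$ has the following properties.*

(a) $\mathcal Q[T]=\mathcal Q^\circ[T]+\Pi_i\mathcal Q^-[T]$.

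(b) *If $S\in\Pi_i\mathcal Q^-[T]$ and $r\ge1$, then $S\,\partial^rw_i\in\sum_{j<r}\mathcal Q[T]\,\partial^jw_i$.*

(c) $\dim_KW(\mathcal Q,r)\le\dim\mathcal Q+r\dim\mathcal Q^\circ$.

*Proof.* As a polynomial in the $u_j$, $\Pi_i$ has leading term $\pm u_0\cdots u_i$, and its other monomials divide this one. So (a) follows by division. For (b), differentiate $\Pi_i\,\partial w_i=-t(\partial\Pi_i)w_i$ a further $r-1$ times, and note that all derivatives of $\Pi_i$ have degree at most one in each $u_j$. By (a) and (b), each order $j\ge1$ adds at most $\dim\mathcal Q^\circ$ to the dimension, which gives (c). ∎

Let $\mathcal Q_i$ be the box with sides $e,f,\dots,f$ in $u_0,\dots,u_i$. Then
$$\dim\mathcal Q_i=ef^i\qquad\text{and}\qquad\dim\mathcal Q_i^\circ\le1.01f^i.$$
Substituting the points of $\Gamma_i$ for $(u_0,\dots,u_i)$ maps $W(\mathcal Q_i,r)$ to $K^{\Gamma_i}$ and commutes with $\partial$. We denote the $K$-dimension of the image by $d_i(r)$.

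### 5.2 A rank estimate

Our aim is to show that $d_i(r)$ is at least about $f^ir$. We need three lemmas. The first is a special case of a theorem of Guruswami and Kopparty [7], also used in [3].

**Lemma 11.** *Let $G\in\mathbb F_p[T,u]$ be nonzero with $\deg_TG<D\le p$ and $\deg_uG<f$, and let $s>f$. If $(T-c)^s$ divides $G(T,c)$ for $\beta$ values $c\in\mathbb F_p$, then $(\beta-f)(s-f)<fD$.*

*Proof.* The coefficients of $G$ with respect to $u$ span a space of at most $f$ dimensions. A basis with distinct degrees has a nonzero Wronskian, because these degrees are less than $p$. The Wronskian has degree less than $fD$. For at least $\beta-f$ of the values $c$, the polynomial $G(T,c)$ is a nonzero member of the space. For each of them the Wronskian is divisible by $(T-c)^{s-f}$. ∎

For the next two lemmas, fix $1\le i\le m$. Write $\mathcal Q=\mathcal Q_{i-1}$, and regard $w=w_{i-1}$ and the elements of $\mathcal Q$ as vectors indexed by $\Gamma_{i-1}$, multiplied coordinatewise. The vector $w$ has no pole at any $c\in B_i$. Let $d^c(j)$ be the $\mathbb F_p$-dimension of the span of the vectors
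$$Q\cdot(\partial^nw)(c),\qquad Q\in\mathcal Q,\quad 0\le n<j.$$
We first show that specializing $T$ to $c$ loses little rank on average.

**Lemma 12.** *For $j\ge1$ and $1\le\sigma\le p$,*
$$\frac1\beta\sum_{c\in B_i}d^c(j+\sigma)\ge\Big(1-\frac{ij}{\sigma\beta}\Big)d_{i-1}(j).$$

*Proof.* Let $d=d_{i-1}(j)$. Take a nonzero $d\times d$ minor of the matrix with columns $Q\,\partial^nw$, where $n<j$. By Taylor's formula, modulo $(T-c)^\sigma$ all columns are $\mathbb F_p[T]$-combinations of $d^c(j+\sigma)$ constant vectors. Hence the minor vanishes at $c$ to order at least $\sigma(d-d^c(j+\sigma))$.

Multiply each row by the corresponding value of $\Pi_{i-1}^{t+j}$. This does not change the order at any $c\in B_i$, and by (4) it gives a polynomial of degree at most $ijd$. Counting zeros proves the claim. ∎

Now fix also $r\ge1$. For $c\in B_i$ put $Z=T-c$, so that $w_i$ becomes $Z^{-t}w$ when $u_i=c$. Let $\Sigma_c$ be the set of all $S_r\in\mathcal Q[T]$ that occur in a relation
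$$\sum_{j=0}^rS_j\,\partial^j(Z^{-t}w)=0\quad\text{on }\Gamma_{i-1},\qquad S_j\in\mathcal Q[T].\tag{5}$$
This is an $\mathbb F_p[T]$-module. Define
$$M_c(s)=\mathcal Q[T]\big/\big(\Sigma_c+Z^s\mathcal Q[T]\big),\qquad g_c(s)=\dim_{\mathbb F_p}M_c(s).$$
The function $g_c$ is concave. Indeed, for $M=\mathcal Q[T]/\Sigma_c$, multiplication by $Z$ maps $Z^sM/Z^{s+1}M$ onto $Z^{s+1}M/Z^{s+2}M$.

**Lemma 13.** *If $N\ge1$ and $r+2N\le t$, then $\sum_{j=1}^Ng_c(j)\ge\sum_{j=1}^Nd^c(j)$.*

*Proof.* Let $\bar r=r+2N-1$, and consider the operators $\sum_{j\le\bar r}S_j\partial^j$ with $S_j\in\mathcal Q[T]$. Let $\Phi$ be the $\mathbb F_p$-linear map that applies such an operator to $Z^{-t}w$ and keeps the terms of the Laurent expansion in $Z$ with exponent at most $-r-t$. We bound the rank of $\Phi$ from both sides.

For $0\le n\le j\le\bar r$, the operator
$$\mathcal L_{j,n}=\partial^{j-n}\circ Z^{n-t}\circ\partial^n\circ Z^t$$
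has polynomial coefficients, order $j$ and leading coefficient $Z^n$. It satisfies
$$\mathcal L_{j,n}(Z^{-t}w)=\Big(\prod_{\nu=0}^{j-n-1}(n-t-\nu)\Big)(\partial^nw)(c)\,Z^{2n-j-t}+\text{higher terms}.\tag{6}$$
The product is nonzero, since its factors lie strictly between $-p$ and $0$.

For the lower bound, let $0\le l<2N$. Consider the operators $Q\mathcal L_{j,n}$ with $Q\in\mathcal Q$, $0\le n\le l/2$ and $j=\bar r-l+2n$. By (6), their images have no terms below the exponent $l-\bar r-t$, which is at most $-r-t$. Their coefficients at this exponent span a space of dimension $d^c(\lfloor l/2\rfloor+1)$. Summing over $l$ gives
$$\operatorname{rank}\Phi\ge2\sum_{j=1}^Nd^c(j).$$

For the upper bound, let $\Phi_j$ be the image of the operators of order at most $j$, with $\Phi_{-1}=0$. Then $\Phi_j/\Phi_{j-1}$ is the quotient of $\mathcal Q[T]$ by the coefficients of $\partial^j$ in those operators of order at most $j$ that lie in $\ker\Phi$.

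These coefficients include $Z^n\mathcal Q$ whenever $2n>j-r$. This follows from (6) if $n\le j$, and by using $Z^n\partial^j$ if $n>j$. For $j\ge r$ they also include $\Sigma_c$, as we see by differentiating (5). Hence $\Phi_{r-1}=0$, and
$$\dim\Phi_{r+l}/\Phi_{r+l-1}\le g_c(\lfloor l/2\rfloor+1)\qquad\text{for }0\le l<2N.$$
Therefore $\operatorname{rank}\Phi\le2\sum_{j=1}^Ng_c(j)$. ∎

We are now ready for the rank estimate. Each new variable doubles the admissible range of $r$.

**Proposition 14.** *For $0\le i\le m$ and $1\le r\le2^i\beta$,*
$$d_i(r)\ge\Big(1-\frac{5i}L\Big)f^ir.$$

*Proof.* For $i=0$, the vectors $\partial^jw_0$ with $j<\beta$ are nonzero multiples of $((T-b)^{-t-j})_{b\in B_0}$. They are independent by the Vandermonde determinant.

Let $i\ge1$, assume the claim for $i-1$, and set
$$\tau=1/L,\qquad\lambda=1-5(i-1)\tau,\qquad s=2^{i-2}\beta,\qquad D=(L^2-1)(s-f).$$
Then $r\le4s$ and $fD=(\beta-f)(s-f)$. By (3), we have $D\le p$ and $8s\le t$.

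Step 1: We bound the numbers $g_c(s)$. Apply Lemma 12 with $\sigma=\tau s$, and note that $2is/(\sigma\beta)\le\tau$. By the induction hypothesis, for $1\le j<2s$ the average of $d^c(j)$ over $c\in B_i$ is at least $(1-\tau)\lambda f^{i-1}(j-\sigma)$. (For $j\le\sigma$ this is trivial.)

By concavity, $g_c(s)$ is at least the mean of $g_c(1),\dots,g_c(2s-1)$. Thus Lemma 13 with $N=2s-1$ yields
$$\sum_{c\in B_i}g_c(s)\ge(1-\tau)^2\lambda\,\beta sf^{i-1}.\tag{7}$$

Step 2: We show that the conditions at the different points $c$ are almost independent. Let $\mathcal S$ consist of the elements of $\mathcal Q_i[T]$ of degree less than $D$ in $T$. Define
$$\Psi:\mathcal S\to\bigoplus_{c\in B_i}M_c(s)$$
by substituting $u_i=c$ in the component $c$.

Lemma 10(b), applied to $\mathcal Q_i$ and specialized to $u_i=c$, shows that $\Sigma_c\supseteq(T-c)\Pi_{i-1}\mathcal Q^-[T]$. By Lemma 10(a), the image of $\mathcal Q^\circ[T]$ in $M_c(s)$ therefore has codimension at most $\dim\mathcal Q^-\le ef^{i-1}$.

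Next, apply Lemma 11 to the coefficient of each monomial of $\mathcal Q^\circ$. It shows that $\mathcal S\cap\mathcal Q^\circ[T,u_i]$ maps injectively to $\bigoplus_c\mathcal Q^\circ[T]/(T-c)^s\mathcal Q^\circ[T]$. The cokernel of this map has dimension $(\beta s-fD)\dim\mathcal Q^\circ$, and
$$\beta s-fD\le f(s+\beta)\le3\tau^2\beta s.$$
Altogether, the cokernel of $\Psi$ has dimension at most
$$\beta ef^{i-1}+4\tau^2\beta sf^{i-1}\le2\tau\beta sf^{i-1}.$$
Together with (7), this gives
$$\operatorname{rank}\Psi\ge(\lambda-4\tau)\beta sf^{i-1}=(\lambda-4\tau)L^2sf^i.\tag{8}$$

Step 3: Let $Y_j\subseteq K^{\Gamma_i}$ be the $\mathbb F_p$-span of the vectors $S\,\partial^nw_i$ with $S\in\mathcal S$ and $n<j$. Suppose that $j<r$, $S\in\mathcal S$ and $S\,\partial^jw_i\in Y_j$. Differentiating this relation $r-j$ times and restricting to $u_i=c$ gives a relation of the form (5), so $\Psi(S)=0$. Hence $\dim Y_{j+1}/Y_j\ge\operatorname{rank}\Psi$, and $\dim Y_r\ge r\operatorname{rank}\Psi$.

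On the other hand, $Y_r$ lies in a $K$-space of dimension $d_i(r)$, so it projects injectively to some $d_i(r)$ coordinates. By (4), each coordinate lies in an $\mathbb F_p$-space of dimension $D+(i+1)r\le(1+\tau)L^2s$. With (8), we obtain
$$d_i(r)\ge\frac{\lambda-4\tau}{1+\tau}f^ir\ge(\lambda-5\tau)f^ir.\qquad∎$$

### 5.3 Vertices with few neighbors in a given set

Let $\mathcal P$ be the box in $u_0,\dots,u_m$ with all sides equal to $e$, and let $r=R/10$. Let $V$ and $H$ be the images in $K^{\Gamma_m}$ of $W(\mathcal P,r)$ and $\operatorname{span}_K\mathcal P$, respectively.

**Lemma 15.** *We have $V\cap H=\{0\}$.*

*Proof.* Otherwise, some nonzero $F\in W(\mathcal P,r)$ agrees on $\Gamma_m$ with an element of $\operatorname{span}_K\mathcal P$. Over $K(u_1,\dots,u_m)$, the function $F$ is a combination of the powers $(T-u_0)^{-l}$ with $t-e<l<t+r$. So it has a pole at $u_0=T$. Since $t+R<p$, each of the first $R-r$ differentiations raises the order of this pole by exactly one. Consequently, the functions
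$$u_1^{s_1}\cdots u_m^{s_m}\,\partial^jF,\qquad0\le s_1,\dots,s_m<f-e,\quad0\le j<R-r,$$
are linearly independent over $K$.

Their number is $0.9(f-e)^mR\ge0.89f^mR$. They lie in $W(\mathcal Q_m,R)$, and on $\Gamma_m$ they agree with elements of $\operatorname{span}_K\mathcal Q_m$, which has dimension $ef^m$. By Lemma 10(c),
$$d_m(R)\le(ef^m+1.01f^mR)-0.89f^mR+ef^m<\tfrac12f^mR.$$
This contradicts Proposition 14, which gives $d_m(R)\ge0.95f^mR$. ∎

We can now use a determinant of the type introduced by Stöhr and Voloch [14] as the auxiliary polynomial. Unwanted edges are removed by error-locator polynomials, as in the decoding of Reed–Solomon codes. See Kopparty [10] for another use of decoding ideas together with Stepanov's method.

**Proposition 16.** *Let $p\equiv1\pmod4$ be a sufficiently large prime, let $L=100\lceil\log_2p\rceil$, and let $B\subseteq\mathbb F_p$ with $L^4\le|B|\le\sqrt p$. Then at most $L^4\sqrt{p/|B|}$ vertices of $P_p$ have at most $|B|/L^4$ neighbors in $B$.*

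*Proof.* Let $e=\lfloor100|B|/L^4\rfloor$, so that $e/2\ge|B|/L^4+1$. After multiplication by a non-square, it suffices to bound the size of
$$A=\{a\in\mathbb F_p:\ \chi(a-b)\ne1\text{ for at most }e/2\text{ elements }b\in B\}.$$

We have $\beta=L^3e\le\sqrt p$. Choose $m\ge0$ such that $R=2^m\beta$ satisfies $\sqrt{pe}\le R<2\sqrt{pe}$. Then $R\le2p^{3/4}$, and (3) holds for large $p$. Since $(m+1)\beta\le|B|$, we can choose $B_0,\dots,B_m$ inside $B$.

As $e\le\beta$, the space $H$ has dimension $h=e^{m+1}$. By Lemma 10(c),
$$d=\dim V\le h\big(1+(m+1)r/e\big).$$
Form the matrix, with rows indexed by $\Gamma_m$, whose columns are a basis of $\mathcal P$ together with $d$ vectors $Q\,\partial^jw_m$ ($Q\in\mathcal P$, $j<r$) that span $V$. By Lemma 15 it has a nonzero maximal minor. Multiply each row of this minor by the corresponding value of $\Pi_m^{t+r}$. By (4), we obtain a nonzero polynomial $\Delta(T)$ with
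$$\deg\Delta\le(m+1)\big(rd+(t+r)h\big).$$

Let $a\in A$ and $E_j=\{b\in B_j:\chi(a-b)\ne1\}$. The elements of $\mathcal P$ divisible by $\prod_j\prod_{b\in E_j}(u_j-b)$ form a subspace $\mathcal P_a$ with
$$\dim\mathcal P_a=\prod_j(e-|E_j|)\ge h\Big(1-\sum_j\frac{|E_j|}e\Big)\ge\frac h2.$$
For $Q\in\mathcal P_a$, we claim that at every point of $\Gamma_m$,
$$Q-\sum_{j<r}\frac{(a-T)^j}{j!}\,Q\,\partial^jw_m\equiv0\pmod{(T-a)^r}.\tag{9}$$
If $u_j\in E_j$ for some $j$, then $Q$ vanishes at this point. Otherwise $w_m$ takes the value $1$ at $T=a$, and (9) is Taylor's formula.

Choose a basis of $\mathcal P$ that extends a basis of $\mathcal P_a$. This changes $\Delta$ only by a nonzero constant. The sum in (9) lies in $V$, so subtracting it from the column $Q$ does not change $\Delta$. Hence $\Delta$ vanishes at $a$ to order at least $rh/2$.

Comparing with the degree, and using $r/e\le\frac15\sqrt{p/e}$ and $t/r\le5\sqrt{p/e}$, we get
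$$|A|\le2(m+1)\Big(2+\frac{(m+1)r}e+\frac tr\Big)\le L^2\sqrt{p/e}\le L^4\sqrt{p/|B|}.\qquad∎$$

### 5.4 Consequences for the two hierarchies

**Theorem 17.** *There is $C$ such that for all primes $p\equiv1\pmod4$ and all $k\ge1$,*
$$z_k(P_p)\le C\Big(\frac pk\log^6p+p^{1/3}\log^3p\Big).$$
*With probability at least $1-1/p$, the same bound holds for $z_J(P_p)$, where $J$ is the random partition of Lemma 7.*

*Proof.* We may assume that $p$ is large and that $k\le p$. Let $L$ be as in Proposition 16 and let $n_0=\lceil L^3p^{1/3}\rceil$. Then $L^4\sqrt{p/n_0}\le n_0/2$. So in every $n_0$-set, at least half of the vertices have more than $n_0/L^4$ neighbors within the set. Now apply Lemma 7 with $\eta=1/(2L^4)$ and $\gamma=1$, for which $s=O(\log^5p)$. ∎

Taking $k=p$ gives $\alpha(P_p)=O(p^{1/3}\log^3p)$, which improves the bound of [3]. Combining Theorem 17 with Theorem 6 and Observation 1 gives the rate of convergence.

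**Corollary 18.** *There are $c,C>0$ such that for all primes $p\equiv1\pmod4$ and all $\sqrt p\le k\le p^{2/3}$,*
$$c\,\frac pk\log\frac{2k}{\sqrt p}\le z'_k(P_p)\le z_k(P_p)\le C\,\frac pk\log^6p.$$

For $k\le\sqrt p$, both values lie between $\sqrt p/4$ and $\sqrt p$ by Lemma 3 and Observation 1. In particular, for fixed $1/3<\theta<1/2$, each of the two hierarchies first certifies $\alpha(P_p)\le p^\theta$ at level $p^{1-\theta+o(1)}$.

## 6 Conclusions and open questions

We showed that on Paley graphs of non-square order, the ESH leaves the Lovász theta function at level $q^{1/2+o(1)}$. For prime order it then decays like $p/k$, up to logarithmic factors, at least until level $p^{2/3}$. The VTESH has the same rate. Within this range, $\lceil p/k\rceil$ randomly chosen ESCs are as effective as all $\binom pk$ of them, again up to logarithmic factors.

We have not determined the correct power of the logarithm. We expect Theorem 6 to be sharp for $p^{1/2+\varepsilon}\le k\le p^{1-\varepsilon}$. Indeed, the Paley graph conjecture asserts that $\sum_{a\in A,\,b\in B}\chi(a-b)=o(|A||B|)$ whenever $|A|$ and $|B|$ exceed a fixed positive power of $p$. It would allow us to apply Lemma 7 with $\eta=1/3$, $n_0=\lceil p^{\varepsilon/2}\rceil$ and $\gamma=p^{\varepsilon/2}$, and so it implies $z_k(P_p)=\Theta_\varepsilon(p\log p/k)$ in this range. Any extension of Corollary 18 to levels $p^{2/3+\varepsilon}$ would lower the exponent $1/3$ for the stability number.

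It also remains open where between $\sqrt q$ and $\sqrt q\log^2q$ the stagnation ends. Finally, Section 5 uses derivatives of order below the characteristic, and we do not know whether the rate $q/k$ holds for non-square $q$ of fixed characteristic.

## References

[1] E. Adams, M. Anjos, F. Rendl and A. Wiegele. A hierarchy of subgraph projection-based semidefinite relaxations for some NP-hard graph optimization problems. *INFOR* 53 (2015), 40–48.

[2] I. Broere, D. Döman and J. Ridley. The clique numbers and chromatic numbers of certain Paley graphs. *Quaestiones Mathematicae* 11 (1988), 91–93.

[3] A. Cochrane. Breaking the square-root barrier for Paley cliques and bilinear character sums. arXiv:2612.36673, 2026.

[4] E. Gaar. On different versions of the exact subgraph hierarchy for the stable set problem. *Discrete Applied Mathematics* 356 (2024), 52–70.

[5] E. Gaar and D. Pucher. The exact subgraph hierarchy and its vertex-transitive variant for the stable set problem for Paley graphs. arXiv:2412.12958, 2024.

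[6] E. Gaar and F. Rendl. A computational study of exact subgraph based SDP bounds for Max-Cut, stable set and coloring. *Mathematical Programming* 183 (2020).

[7] V. Guruswami and S. Kopparty. Explicit subspace designs. *Combinatorica* 36 (2016), 161–185.

[8] B. Hanson and G. Petridis. Refined estimates concerning sumsets contained in the roots of unity. *Proceedings of the London Mathematical Society* 122 (2021), 353–358.

[9] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics* 41 (1982), 167–172.

[10] S. Kopparty. Recovering polynomials over finite fields from noisy character values. arXiv:2601.07137, 2026.

[11] L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory* 25 (1979), 1–7.

[12] I. G. Macdonald. *Symmetric Functions and Hall Polynomials*, 2nd edition. Oxford University Press, 1995.

[13] D. Mubayi and J. Verstraete. A note on pseudorandom Ramsey graphs. arXiv:1909.01461, 2019.

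[14] K.-O. Stöhr and J. F. Voloch. Weierstrass points and curves over finite fields. *Proceedings of the London Mathematical Society* 52 (1986), 1–19.

[15] C. H. Yip. On the clique number of Paley graphs of prime power order. arXiv:2004.01175, 2020.
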